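# When Nora Becomes Muon up to a Change of Basis: Late-Phase Dynamics of Wide Scale-Invariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nora removes the radial part of each momentum row and then normalizes the row. It is meant to reproduce Muon's preconditioning at linear cost, on the hypothesis that the momentum Gram matrix is nearly diagonal. We prove that Nora can reach Muon's update without this hypothesis, by storing the missing preconditioner in the angles between its weight rows.

We study a row-wise scale-invariant loss, trained without weight decay from near a nondegenerate manifold of minimizers on which the gradient covariance equals the Hessian. The numbers of rows and of auxiliary parameters are fixed. The row length $n$ and the batch size grow proportionally, and the learning rate $\eta$ tends to zero no faster than $n^{-1/2}$.

In this limit, Nora and its unprojected counterpart RMNP follow the same gradient flow on different clocks. After $\tau/\eta^2$ steps their clocks read $\nu\log(1+\tau)$ and $\log(1+\nu\tau)$, where $\nu=(1+\beta)/(1-\beta)$ for momentum $\beta$. For a layer followed by a trainable linear map, Nora's update converges to Muon's as $\tau\to\infty$, in the basis that makes the weight rows orthonormal. Near almost every minimizer, the same holds simultaneously for the query and key matrices of an attention head with normalized rows and trainable channel gains.

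## 1 Introduction

Muon [1] replaces the momentum of an $m\times n$ weight matrix by its polar factor, at a cost of order $m^2n$. RMNP [2] only normalizes the rows, at a cost of order $mn$. Nora, proposed by Yuan et al. [3], first projects each momentum row onto the orthogonal complement of its weight row. Its authors ask for three properties at once: Muon's preconditioning, respect for scale invariance, and linear cost.

The last two hold by construction. The first rests on a hypothesis about the network, namely that the momentum rows are nearly orthogonal. Their convergence theorem does not address this hypothesis. It also has the same rate as the theorem for RMNP, so it does not identify what the projection contributes.

We answer both questions for the late phase of training in wide, row-wise scale-invariant layers. We assume a start near a nondegenerate manifold of minimizers, the gradient noise of a well-specified likelihood, and a batch size proportional to the row length. The number of rows is fixed, and a fixed number of auxiliary parameters is trained by momentum SGD. The weights follow Algorithm 1 of [3] with its default of zero weight decay, and its scaling $\eta=\eta_0/\sqrt n$ is covered. In this setting we prove three results.

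- **The projection changes the clock.** Nora and RMNP descend one scale-invariant potential along the same curve. The point that Nora reaches in $\tau/\eta^2$ steps takes RMNP $((1+\tau)^\nu-1)/(\nu\eta^2)$ steps (Theorem 4.3).
- **Nora learns Muon's update.** If the layer feeds a trainable linear map, the update converges to the polar factor of the momentum, both expressed in the basis where the weight rows are orthonormal. The rate is explicit, and the momentum rows may be almost parallel (Theorem 4.4).
- **One symmetry serves two matrices.** In an attention head with normalized rows and channel gains, the query and key matrices share a single change of basis. Near almost every minimizer, both updates nevertheless converge to Muon's in the same sense (Theorem 4.5).

## 2 Notations

The parameters are $x=(w,a)$, with $w\in\mathbb R^{m\times n}$ and auxiliary parameters $a\in\mathbb R^p$. Superscripts $w$ and $a$ denote the two components of a vector. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Row norms are $r_i=|w_{i:}|$, and $r=|w|/\sqrt m$.

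The map $\operatorname{RN}$ normalizes rows, with $0/0=0$. The map $\mathcal P_w$ removes from row $i$ its component along $w_{i:}$. We write $\operatorname{polar}(v)=(vv^T)^{-1/2}v$, and $o_P$ refers to convergence in probability as $n\to\infty$.

Let $K=\operatorname{RN}(w)\operatorname{RN}(w)^T$ be the matrix of cosines between rows. When $K$ is invertible, $K^{-1/2}\operatorname{RN}(w)$ has orthonormal rows. In this basis a step $d$ becomes $K^{-1/2}d$, and a gradient or momentum $v$ becomes $K^{1/2}v$. We measure the distance from Muon by

$$
\operatorname{Gap}_t=\big\|K_t^{-1/2}d_t-\operatorname{polar}(K_t^{1/2}v^w_t)\big\|.
$$

## 3 Related Work

### 3.1 Row Normalization and Muon

Deng et al. [2] observe empirically that the momentum Gram matrix is diagonally dominant. A later paper [4] proves such dominance for the expected gradient Gram matrix of four models at Gaussian initialization. Our results concern the late phase and assume no dominance.

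### 3.2 Scale Invariance and Symmetry

Norm growth tunes the scalar learning rate of a scale-invariant layer [5], and weight decay brings the angular step to an equilibrium [6]. The mechanism below is a matrix analogue of these effects. Heo et al. [7] found that momentum inflates norm growth by the factor $\nu$, and introduced a tangent projection to remove the inflation. Ziyin et al. [8] show that SGD noise drives parameters along symmetry orbits, including those of matrix factorizations, until the noise is balanced.

### 3.3 Dynamics near Minimizers

Li, Wang and Arora [9] describe the slow motion of SGD along a manifold of minimizers. The closest work is that of Li, Wen and Lyu [10]; see also [11]. They extend the description to adaptive methods, including Adam-mini, and show that under label noise Adam reduces the sum of the square roots of the Hessian diagonal.

Our potential is a row-wise, scale-invariant relative of theirs, and the separation of time scales comes from this literature. The framework of [10] normalizes by a separate average of squared gradients. It does not cover normalization by the momentum itself, or the projection. The new conclusions here are the two clocks and the convergence to Muon's update.

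## 4 The Preconditioner Learned by Nora

### 4.1 Basic Concept

An idealized calculation shows the mechanism. Suppose that the weight rows have equal norms and that the step satisfies $d_tw_t^T=0$. Then

$$
w_{t+1}w_{t+1}^T=w_tw_t^T+\eta^2d_td_t^T .
$$

The angles between rows stop changing exactly when $d_td_t^T=K_t$, that is, when $K_t^{-1/2}d_t$ has orthonormal rows. If $d_t=\operatorname{RN}(v_t)$, this matrix is also a positive definite matrix times $K_t^{1/2}v_t$. By uniqueness of the polar decomposition, it is then Muon's update.

The theorems show that the stochastic algorithm with momentum approaches such a state.

### 4.2 Theoretical Analysis

Let $f(x)=\mathbb E\,\ell(x;\zeta)$ and $H=\nabla^2f$. Let $g_t$ be the average of $B$ fresh, independent sample gradients at $x_t$. Starting from $v_{-1}=0$, we consider

$$
v_t=\beta v_{t-1}+(1-\beta)g_t,\qquad
w_{t+1}=w_t-\eta d_t,\qquad
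a_{t+1}=a_t-\frac{\gamma\eta}{r(w_t)}\,v_t^a .
$$

Nora uses $d_t=\operatorname{RN}(\mathcal P_{w_t}v_t^w)$, and RMNP uses $d_t=\operatorname{RN}(v_t^w)$. The auxiliary learning rate is a multiple of the angular step $\eta/r$.

The numbers $m$, $p$, $\beta\in[0,1)$ and $\gamma>0$ are fixed, and $\nu=(1+\beta)/(1-\beta)$. The loss depends on $n$, and we take the limit

$$
n\to\infty,\qquad B\asymp n,\qquad \eta\to0,\qquad \liminf \eta\sqrt n>0 .
$$

**Assumption 4.1 (Geometry).** Each sample loss is invariant under positive rescaling of the rows of $w$. For some fixed $k$, let $\mathcal E$ be the subspace in which only the first $k$ columns of $w$ may be nonzero. There is a smooth embedded manifold $\Gamma\subset\mathcal E$, independent of $n$, on which $f=f^\star$ and $\nabla f=0$. Its points have nonzero rows, and it is invariant under row rescaling. For every compact $\mathcal K\subset\Gamma$ there is an $L$, independent of $n$, such that:

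- (a) within distance $1/L$ of $\mathcal K$, $f$ is $C^4$ and its derivatives of orders one to four have operator norm at most $L$;
- (b) $\langle z,H(x)z\rangle\ge|z|^2/L$ for $x\in\mathcal K$ and $z\perp T_x\Gamma$.

**Assumption 4.2 (Noise).**

- (a) On the same neighborhoods, $\ell$ is $C^2$. For unit vectors $u,u'$ and every finite $q$, the $L^q$ norms of $\langle u,\nabla\ell\rangle$ and $\nabla^2\ell[u,u']$ are bounded uniformly in $x,u,u',n$.
- (b) On $\Gamma$, the covariance of $\nabla\ell$ equals $H$.
- (c) On $\Gamma$, the $m\times m$ matrices $(\nu B)^{-1}\mathbb E[\nabla_w\ell\,\nabla_w\ell^T]$ converge locally uniformly to a smooth function $C(x)$.

Condition 4.2(b) is the information equality for a well-specified likelihood. Section 5 verifies both assumptions for regression, classification and softmax attention.

#### 4.2.1 The Slow Flow

On $\Gamma$, define row scales, a potential and a Riemannian metric by

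$$
D_i=\sqrt{C_{ii}},\qquad \Psi=\sum_i r_iD_i,\qquad
|z|_x^2=\sum_iD_i|z^w_{i:}|^2+\frac r\gamma|z^a|^2 .
$$

Let $\Gamma_1$ be the part of $\Gamma$ with unit rows. Let $\varphi_s$ be the flow of $dx/ds=-\frac12\operatorname{grad}\Psi$ on $\Gamma_1$. Each optimizer has its own radius and clock:

| Optimizer | $r(\tau)^2$ | $s(\tau)$ |
|---|---|---|
| Nora | $1+\tau$ | $\nu\log(1+\tau)$ |
| RMNP | $1+\nu\tau$ | $\log(1+\nu\tau)$ |

**Theorem 4.3 (One flow, two clocks).** *Let Assumptions 4.1 and 4.2 hold. Let $\mathcal U$ be a compact neighborhood in $\Gamma_1$ of a point $x^\circ$, such that the flow from $\mathcal U$ exists for all $s\ge0$. There is an $\epsilon>0$, independent of $n$, with the following property.*

*If $x_0$ has unit rows and $|x_0-x^\circ|\le\epsilon$, then there are deterministic points $\hat x_n\in\mathcal U$, the same for both optimizers, such that for every fixed $\tau>0$,*

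$$
\begin{aligned}
(\operatorname{RN}(w_t),a_t)&=\hat x+o_P(1),&
|w_{t,i:}|&=r(\tau)+o_P(1),\\
v_t^w(v_t^w)^T&=\frac{C(\hat x)}{r(\tau)^2}+o_P(1),&
f(x_t)-f^\star&=\frac{\nu\eta}{4r(\tau)}\Psi(\hat x)+o_P(\eta).
\end{aligned}
$$

*Here $t=\lfloor\tau/\eta^2\rfloor$ and $\hat x=\varphi_{s(\tau)}(\hat x_n)$.*

Thus $\Psi$ is proportional to the excess loss per unit of angular step.

#### 4.2.2 Convergence to Muon

First consider a normalized layer followed by a trainable linear map $a=A\in\mathbb R^{m'\times m}$:

$$
f(w,A)=\mathcal L\big(A\operatorname{RN}(w)\big).\tag{1}
$$

Here $\mathcal L$ is any smooth function minimized at $[P_\star,0]$, where $P_\star\in\mathbb R^{m'\times m}$ is fixed and has rank $m$. Let $\Gamma$ consist of all factorizations of this minimizer. Let $\Sigma$ be the value of $C$ at $w=[I,0]$, and let $\lambda$ be its least eigenvalue. The assumptions imply $\lambda>0$.

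**Theorem 4.4 (A layer followed by a linear map).** *Let model (1) satisfy Assumptions 4.1 and 4.2. For any $x^\circ\in\Gamma_1$, set*

$$
\Psi_0=2\Psi(x^\circ),\qquad
\rho=\Big(1+\frac{\|P_\star\|^2\Psi_0^3}{\gamma\lambda^2}\Big)^{-1}.
$$

*There is an $\epsilon>0$ such that Nora, started with unit rows within $\epsilon$ of $x^\circ$, satisfies the following for every fixed $\tau>0$ and $t=\lfloor\tau/\eta^2\rfloor$:*

$$
\operatorname{Gap}_t\le\Psi_0\sqrt{2/\lambda}\,(1+\tau)^{-\rho\nu/2}+o_P(1),
$$

$$
\left|\frac{4\sqrt{1+\tau}}{\nu\eta}\big(f(x_t)-f^\star\big)-\operatorname{tr}\Sigma^{1/2}\right|
\le\Psi_0(1+\tau)^{-\rho\nu}+o_P(1).
$$

*The value $\operatorname{tr}\Sigma^{1/2}$ is the minimum of $\Psi$ over all factorizations.*

Since $\rho\to1$ as $\gamma\to\infty$, the exponents then approach values that depend only on the momentum.

Next let $w$ be the stack of a query matrix and a key matrix $w^Q,w^K\in\mathbb R^{h\times n}$, and let $a\in\mathbb R^h$ be a vector of channel gains:

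$$
f(w,a)=\mathcal L\big(\operatorname{RN}(w^Q)^T\operatorname{diag}(a)\operatorname{RN}(w^K)\big).\tag{2}
$$

Now $\mathcal L$ is smooth and is minimized at a fixed invertible $h\times h$ matrix $P_\star$, padded with zeros. Let $\Gamma$ consist of its factorizations with positive gains. There is no trainable mixing matrix, so a change of the query basis forces a change of the key basis.

**Theorem 4.5 (Query and key).** *Let model (2) satisfy Assumptions 4.1 and 4.2. For almost every $x^\circ\in\Gamma_1$ there are an $\epsilon>0$ and a function $e(s)$, tending to zero as $s\to\infty$, with the following property. Nora, started with unit rows within $\epsilon$ of $x^\circ$, satisfies*

$$
\operatorname{Gap}^Q_t+\operatorname{Gap}^K_t\le e\big(\nu\log(1+\tau)\big)+o_P(1)
$$

*for every fixed $\tau>0$ and $t=\lfloor\tau/\eta^2\rfloor$. The two gaps are computed separately for $w^Q$ and $w^K$.*

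**Proof sketch.** Long momentum rows have nearly deterministic norms, so both optimizers act as preconditioned SGD. The information equality makes the covariance of their fluctuations proportional to the preconditioner. Averaging over these fluctuations gives the slow flow.

In model (1), $\Psi-\operatorname{tr}\Sigma^{1/2}$ is a weighted squared distance from Muon's preconditioner, and it satisfies a Polyak–Łojasiewicz inequality. In model (2), every critical point either minimizes the query and key terms together or is a strict saddle. Appendix A contains the proofs.

### 4.3 Compared with RMNP

Equating the clocks shows that RMNP needs time $((1+\tau)^\nu-1)/\nu$ to reach the point that Nora reaches at time $\tau$, unless the flow is already at rest. For $\beta=0.95$ the exponent is $\nu=39$. Multiplying RMNP's learning rate by a constant does not change this exponent.

Lemma A.2 gives the reason. To leading order, the projection acts as weight decay with coefficient $\eta\beta/((1-\beta)r^2)$. It cancels the extra norm growth caused by momentum, while the angles between rows keep moving at the faster rate that momentum produces.

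This comparison concerns the learned preconditioner when neither method uses weight decay. It does not rank the losses at equal $\eta$, since the loss also contains the factor $1/r(\tau)$.

## 5 Examples

Let the inputs $z,z_0,z_1,\dots$ be independent $\mathcal N(0,\Sigma_z)$ vectors in $\mathbb R^n$. Assume that the eigenvalues of $\Sigma_z$ lie in a fixed compact subset of $(0,\infty)$ and that its leading $k\times k$ block is fixed. Here $k=m$ for model (1) and $k=h$ for model (2). Assume also that $\operatorname{tr}\Sigma_z/n$ and $B/n$ converge. Write $P$ for the argument of $\mathcal L$.

**Proposition 5.1.** *For these inputs, Assumptions 4.1 and 4.2 hold for the negative log-likelihood of each model below, when labels are drawn from that model at $P_\star$:*

- *(a) model (1), with regression function $Pz$ and standard Gaussian label noise;*
- *(b) model (1), with softmax logits $(0,Pz)$;*
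- *(c) model (2), with softmax logits $z_0^TPz_j$ over a fixed number of keys, at least two.*

In case (a), $\Sigma$ is a positive multiple of $P_\star^TP_\star$, so every positive definite $\Sigma$ occurs. Take $\Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, and let $O$ be an orthogonal matrix with constant first column. As $\varepsilon\to0$, two factorizations behave very differently.

- At $w=[O,0]$ we have $\Psi/\operatorname{tr}\Sigma^{1/2}\to\sqrt m$. From here, learning the preconditioner lowers the excess loss per unit of angular step by a factor approaching $\sqrt m$.
- At $w=[\operatorname{RN}(O\Sigma^{1/4}),0]$, the matrix $M$ of Lemma A.5 equals $\Sigma^{1/2}$. The flow is at rest and the limiting gap is zero. Yet $C$ has the correlation matrix of $O\Sigma^{1/2}O^T$, so all cosines between momentum rows tend to one.

## 6 Conclusion

In the regime studied here, Nora obtains Muon's preconditioning at linear cost. Row normalization supplies the diagonal part, the angles between weight rows learn the rest, and the projection accelerates that learning.

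The results are local and asymptotic, and the agreement with Muon holds in the orthonormal basis of the weights. They do not cover random initialization, misspecified models, or a number of rows that grows with $n$.

## Appendix A. Proofs

### A.1 Setup

The constant $c>0$ and the constants in $O(\cdot)$ are independent of $n$. We work near a compact subset of $\Gamma$, in a neighborhood whose radius is also independent of $n$.

**The preconditioner.** Let $\xi_t=g_t-\nabla f(x_t)$, with conditional covariance $V(x_t)$. By Assumption 4.2(a), $BV(x)$ is bounded and Lipschitz in operator norm. The parameter space has dimension $O(B)$, so $\operatorname{tr}(\Lambda V(x))$ is bounded and Lipschitz, uniformly over $\|\Lambda\|\le1$. Define

$$
C_n(x)=\nu^{-1}\mathbb E[\xi^w(\xi^w)^T\mid x],\qquad
D_{n,i}(x)^2=C_n(x)_{ii}+|\nabla_{w_{i:}}f(x)|^2 .
$$

Let $J(x)$ be the operator that divides row $i$ by $D_{n,i}(x)$ and multiplies the auxiliary component by $\gamma/r$.

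On $\Gamma$ we have $V=H/B$, so $C_n$ is the partial trace of $H/(\nu B)$ over columns. All directions in $\mathcal E^\perp$ are normal to $\Gamma$, which gives $C_n\succeq cI$ for large $n$. Hence $J$ and $J^{-1}$ are bounded and Lipschitz near $\Gamma$. The first two derivatives of $C_n$ along $\Gamma$ are bounded, so the convergence $C_n\to C$ holds locally in $C^1$.

**Projection onto $\Gamma$.** Apply the inverse function theorem to $(\bar x,z)\mapsto\bar x+J(\bar x)z$, where $\bar x\in\Gamma$ and $z\perp T_{\bar x}\Gamma$. Since $J$ preserves $\mathcal E$ and $\mathcal E^\perp$, solving for $\bar x$ is a problem in the fixed space $\mathcal E$. We obtain a map $\pi(x)=\bar x$ with uniformly bounded first and second derivatives.

Its derivative at $\bar x$ is the projection $\Pi$ onto $T_{\bar x}\Gamma$ that is orthogonal for the metric $J(\bar x)^{-1}$. Moreover $\Pi(x-\bar x)=0$. Taylor's theorem and Assumption 4.1 give

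$$
|\nabla f(x)|^2\asymp f(x)-f^\star\asymp|x-\pi(x)|^2.\tag{3}
$$

**High-probability bounds.** Set $N=\lceil\eta^{-5/4}\rceil$. Up to time $N$, stop the process if it leaves a fixed small ball around $x^\circ$. After time $N$, stop it if it leaves the neighborhood of a compact set $\mathcal K$ chosen in Section A.3. Set the noise to zero after stopping. We will show that stopping has probability tending to zero.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\eta^{-c_0\delta}Y$ with probability tending to one, simultaneously for all indices up to stopping and up to time $\tau/\eta^2$. The absolute constant $c_0$ increases finitely many times in the proof. We fix $\delta>0$ so that $c_0\delta<1/100$ throughout.

Only polynomially many quantities in $1/\eta$ are estimated. By Markov's inequality and a union bound, $X\prec Y$ therefore holds whenever every $L^q$ norm of $X/Y$ is uniformly bounded.

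We also use Burkholder's inequality. For martingale differences $X_j$ in a Hilbert space and $q\ge2$,

$$
\Big\|\sum_jX_j\Big\|_{L^q}\le c_q\Big(\sum_j\|X_j\|_{L^q}^2\Big)^{1/2}.\tag{4}
$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Noise).** *For vectors $u$ and operators $\Lambda$ determined before batch $t$ is drawn,*

$$
\langle u,\xi_t\rangle\prec\eta|u|,\qquad
\langle\xi_t,\Lambda\xi_t\rangle-\operatorname{tr}(\Lambda V(x_t))\prec\eta\|\Lambda\| .
$$

*Both bounds also hold in every conditional $L^q$ norm, up to constants. In particular, $|v_t|=O(1)$ and $|x_{t+1}-x_t|=O(\eta)$ with probability tending to one.*

*Proof.* Write $\xi_t=B^{-1}\sum_b\zeta_b$, where the $\zeta_b$ are the centered sample gradients. The first bound follows from (4) and $B^{-1/2}=O(\eta)$.

Summing over coordinates gives $\||\zeta_b|^2\|_{L^q}=O(n)$. By (4), the partial sums of the $\zeta_b$ therefore have $L^q$ norm $O(n)$. For $\|\Lambda\|\le1$, the centered quadratic form is $B^{-2}$ times the sum of the martingale differences

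$$
\langle\zeta_b,\Lambda\zeta_b\rangle-\mathbb E\langle\zeta_b,\Lambda\zeta_b\rangle
+\Big\langle\zeta_b,(\Lambda+\Lambda^T)\sum_{b'<b}\zeta_{b'}\Big\rangle .
$$

Each has $L^q$ norm $O(n)$, so (4) gives the bound $O(n^{-1/2})$. Taking $\Lambda=I$ shows that $|\xi_t|=O(1)$. ∎

Let $\chi=1$ for Nora and $\chi=0$ for RMNP. Let $R(x)$ have rows $\chi\frac{\nu-1}{2}w_{i:}/r_i^2$ and zero auxiliary component. Set $t_*=\lceil\log^2(1/\eta)\rceil$.

**Lemma A.2 (Normalization and projection).** *For $t\ge2t_*$,*

$$
v_t^w(v_t^w)^T=C_n(x_t)+\nabla_wf(x_t)\nabla_wf(x_t)^T+O_\prec(\eta),\tag{5}
$$

$$
x_{t+1}-x_t=-\eta J_tv_t-\eta^2R(x_t)+O_\prec(\eta^3),\tag{6}
$$

*where $J_t$ is diagonal and $\|J_t-J(x_t)\|\prec\eta$. The shifted iterate $\tilde x_t=x_t-\frac{\eta\beta}{1-\beta}J(x_t)v_{t-1}$ satisfies $|\tilde x_t-x_t|=O(\eta)$ and*

$$
\tilde x_{t+1}=\tilde x_t-\eta J(x_t)g_t+O_\prec(\eta^2).\tag{7}
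$$

*Proof.* For $t\ge t_*$,

$$
v_t=\nabla f(x_{t-t_*})+(1-\beta)\sum_{j=0}^{t_*}\beta^j\xi_{t-j}+O_\prec(\eta).
$$

Expand the Gram matrix of the rows. Each cross term pairs a noise vector with an earlier vector, so it is $O_\prec(\eta)$ by Lemma A.1. The remaining terms give (5) for all $t\ge t_*$, because $(1-\beta)^2\sum_{j\ge0}\beta^{2j}=1/\nu$.

Let $\omega_{t,i}=\langle v_{t,i:},w_{t,i:}\rangle$. Scale invariance makes $g_{t,i:}$ perpendicular to $w_{t,i:}$. Thus $\omega_{0,i}=0$ and

$$
\omega_{t+1,i}=\beta\big(\omega_{t,i}-\eta\langle v_{t,i:},d_{t,i:}\rangle\big).
$$

It follows that $\omega_{t,i}=O(\eta)$. For either optimizer, the number by which row $i$ is divided equals $\langle v_{t,i:},d_{t,i:}\rangle$. By (5), it is $D_{n,i}(x_t)+O_\prec(\eta)$ for $t\ge t_*$. The reciprocals of these numbers, together with $\gamma/r$, define $J_t$.

Unrolling the recursion gives, for $t\ge2t_*$,

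$$
\omega_{t,i}=-\eta\,\tfrac{\nu-1}{2}\,D_{n,i}(x_t)+O_\prec(\eta^2).
$$

Nora's projected row is $v_{t,i:}-\omega_{t,i}w_{t,i:}/r_i^2$, which proves (6). Finally, (7) follows from the Lipschitz continuity of $J$ and the identity

$$
v_t+\tfrac{\beta}{1-\beta}(v_t-v_{t-1})=g_t.\tag{8}
$$

∎

**Lemma A.3 (Approach to $\Gamma$).** *If $\epsilon$ is small enough, then with probability tending to one the process is not stopped by time $N$. There are deterministic $\hat x_n\in\mathcal U$, the same for both optimizers, with $x_N=\hat x_n+o_P(1)$. Moreover, $|x_t-\pi(x_t)|\prec\sqrt\eta$ for $t\ge N$.*

*Proof.* The first $2t_*$ steps move the iterate by $O_\prec(\eta)$. After that, (3), (7) and Lemma A.1 give

$$
f(\tilde x_{t+1})-f^\star\le(1-c\eta)\big(f(\tilde x_t)-f^\star\big)+O_\prec(\eta^2).
$$

Hence $|\nabla f(x_t)|$ and $|x_t-\pi(x_t)|$ are $O(\epsilon e^{-c\eta t})+O_\prec(\sqrt\eta)$. This proves the last claim.

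Up to time $N$, partial sums of $\eta J(x_t)\xi_t$ are $O_\prec(\eta\sqrt N)$ by (4). Summing (7) therefore gives

$$
|x_t-x_{t'}|\le O(\epsilon e^{-c\eta t'})+O_\prec(\eta^{1/4}),\qquad t'\le t\le N.\tag{9}
$$

The constants here depend only on the ball around $x^\circ$. For small $\epsilon$, the iterate stays in that ball.

The deterministic recursion $z_{t+1}=z_t-\eta J(z_t)\nabla f(z_t)$ with $z_0=x_0$ obeys the same bounds. For fixed $T$, Gronwall's inequality and (7) give $|x_t-z_t|=o_P(1)$ for $t\le T/\eta$. Apply (9) from that time to $N$ and let $T\to\infty$. This gives $|x_N-z_N|=o_P(1)$.

The steps of $z_t$ are perpendicular to its rows, so the squared row norms of $z_N$ are $1+O(N\eta^2)$. Let $\hat x_n$ be $\pi(z_N)$ with its rows normalized. It lies within $O(\epsilon)+o(1)$ of $x^\circ$, and hence in $\mathcal U$ for large $n$. ∎

Divide the time from $N$ to $\lfloor\tau/\eta^2\rfloor$ into blocks of length between $N$ and $2N$. On a block from $t_0$ to $t_1$, write

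$$
\bar x=\pi(x_{t_0}),\qquad y_t=x_t-\bar x,\qquad \bar J=J(\bar x),\qquad \bar H=H(\bar x).
$$

Let $P_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$.

**Lemma A.4 (Fluctuations in a block).** *On each block, $y_t\prec\sqrt\eta$ and $\sum_t|P_{\mathcal E}v_t|\prec\eta^{-1/2}$. For every bounded symmetric $\Lambda$ determined by $\bar x$,*

$$
\langle y_t,\Lambda y_t\rangle=\frac{\eta}{2B}\operatorname{tr}(\Lambda\bar J)
+O_\prec\big(\eta e^{-c\eta(t-t_0)}+\eta^{5/4}\big).\tag{10}
$$

*Proof.* Let $\mathcal A=I-\eta\bar J\bar H$ and $\hat H=\bar J^{1/2}\bar H\bar J^{1/2}$. The kernel of $\hat H$ has dimension $\dim\Gamma$, and its other eigenvalues lie in $[c,1/c]$. Hence $\|\mathcal A^j-\Pi\|=O(e^{-c\eta j})$.

Linearizing (7) and unrolling gives

$$
y_t=\mathcal A^{t-t_0}y_{t_0}+\mu_t+e_t,\qquad
\mu_t=-\eta\sum_{j=t_0}^{t-1}\mathcal A^{t-1-j}J(x_j)\xi_j,
$$

with $e_t\prec N\eta\,(\eta+\max_{t_0\le j<t}|y_j|^2)$.

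*Size of $y_t$.* Since $\Pi y_{t_0}=0$, Lemma A.3 bounds the first term by $O_\prec(\sqrt\eta\,e^{-c\eta(t-t_0)})$. By (4), $(I-\Pi)\mu_t\prec\sqrt\eta$. For a bounded vector $u$ determined by $\bar x$, Lemma A.1 and (4) give

$$
\langle u,\mu_t\rangle\prec\eta^2\sqrt N\asymp\eta^{11/8}.\tag{11}
$$

Since $\Pi$ has bounded rank, $\mu_t\prec\sqrt\eta$. The same argument bounds all partial sums of $\mu_t$.

If $|y_j|\le\eta^{2/5}$ for $j<t$, then $e_t\prec\eta^{11/20}$, so $y_t\prec\sqrt\eta$. By induction this holds throughout the block. Substituting back gives $e_t\prec\eta^{3/4}$.

*The component in $\mathcal E$.* This subspace has bounded dimension. Using $g_t=\bar Hy_t+\xi_t+O_\prec(\eta)$, (11) and Lemma A.1, we get

$$
P_{\mathcal E}g_t\prec\sqrt\eta\,e^{-c\eta(t-t_0)}+\eta^{3/4}.
$$

The sum of this bound over the block is $O_\prec(\eta^{-1/2})$. The momentum recursion gives $\sum|P_{\mathcal E}v_t|\le\sum|P_{\mathcal E}g_t|+O(1)$.

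*The quadratic form.* Within the error of (10), we may replace $y_t$ by $\mu_t$. In $\langle\mu_t,\Lambda\mu_t\rangle$, group the off-diagonal terms by their later index $j$. Each group pairs $\eta\xi_j$ with an earlier vector of size $O_\prec(\sqrt\eta)$. By Lemma A.1, these terms total $O_\prec(N\eta^{5/2})=O_\prec(\eta^{5/4})$.

Replace each diagonal term by its conditional mean. Then replace $J(x_j)$ and $V(x_j)$ by $\bar J$ and $\bar H/B$. The total cost is again $O_\prec(N\eta^{5/2})$. What remains is

$$
B^{-1}\operatorname{tr}\big(\Lambda\bar J^{1/2}\phi(\hat H)\bar J^{1/2}\big),\qquad
\phi(\theta)=\eta^2\theta\sum_{j=0}^{t-t_0-1}(1-\eta\theta)^{2j}.
$$

On $[c,1/c]$ we have $\phi=\eta/2+O(\eta^2+\eta e^{-c\eta(t-t_0)})$. Replacing $\phi(0)$ by $\eta/2$ costs $O(\eta/B)$. This proves (10). ∎

### A.3 Proof of Theorem 4.3

**The limiting equation.** Let $\Phi=\sum_iD_i$. Consider the vector field

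$$
F=-\frac\nu2\operatorname{grad}\Phi-R
$$

on $\Gamma$, with the metric of Section 4.2.1. Rescaling a row by a factor divides its $D_i$ by that factor.

At a point whose rows all have norm $r$, the tangent space splits orthogonally into radial directions and a rescaled tangent space of $\Gamma_1$. In the radial directions $\partial\Phi/\partial r_i=-D_i/r_i$, so the equation $\dot x=F(x)$ gives

$$
\frac{d}{d\tau}r_i^2=\nu-\chi(\nu-1).
$$

On the other summand, the metric is $r$ times that of $\Gamma_1$, and $\Phi=\Psi/r$. The normalized point therefore moves with velocity $-\frac{\nu}{2r^2}\operatorname{grad}\Psi$.

The solution from $\hat x_n$ is thus $\varphi_{s(\tau)}(\hat x_n)$ with its rows scaled by $r(\tau)$, where $s(\tau)=\int_0^\tau\nu/r^2$. These are the functions in the table. Choose a compact $\mathcal K\subset\Gamma$ whose interior contains all such solutions from $\mathcal U$ up to time $\tau$.

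**One block.** Let $N'=t_1-t_0$, and let $u$ belong to an orthonormal basis of $T_{\bar x}\Gamma$. Diagonal operators preserve $\mathcal E$, and $\|J_t-\bar J\|\prec\sqrt\eta$. Equation (6) and Lemma A.4 therefore give

$$
\langle u,\bar J^{-1}(x_{t_1}-x_{t_0})\rangle
=-\eta\sum_{t=t_0}^{t_1-1}\langle u,v_t\rangle-N'\eta^2\langle u,\bar J^{-1}R(\bar x)\rangle+O_\prec(\eta).
$$

By (8), $\sum v_t=\sum g_t+O(1)$. Let $\Lambda_u=\nabla^3f(\bar x)[u,\cdot,\cdot]$. Since $\bar Hu=0$,

$$
\langle u,g_t\rangle=\tfrac12\langle y_t,\Lambda_uy_t\rangle+\langle u,\xi_t\rangle+O_\prec(\eta^{3/2}).
$$

The noise terms sum to $O_\prec(\eta\sqrt N)$. Using (10), we obtain

$$
\eta\sum_t\langle u,v_t\rangle=\frac{N'\eta^2}{4B}\operatorname{tr}(\Lambda_u\bar J)+O_\prec(\eta).
$$

On $\Gamma$, the trace of $H/B$ over row $i$ is $\nu D_{n,i}^2$. Differentiating along $u$ gives

$$
B^{-1}\operatorname{tr}(\Lambda_u\bar J)=2\nu\sum_i\partial_uD_{n,i}+O(1/B),
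$$

where the last term comes from the auxiliary coordinates.

Finally, $\pi(x_{t_1})-\bar x=\Pi(x_{t_1}-x_{t_0})+O_\prec(\eta)$. Since $N'\eta^2\asymp\eta^{3/4}$ and $C_n\to C$ in $C^1$, we conclude that

$$
\pi(x_{t_1})=\pi(x_{t_0})+N'\eta^2\big(F(\pi(x_{t_0}))+o(1)\big)
$$

uniformly over blocks, with probability tending to one.

**All blocks.** This is an Euler scheme for a smooth vector field. By Lemma A.3 and Gronwall's inequality, it stays within $o_P(1)$ of the solution from $\hat x_n$. Since $y_t\prec\sqrt\eta$ inside each block, stopping has probability tending to zero. This proves the first two claims.

The third claim follows from (5). For the fourth, apply (10) with $\Lambda=\bar H$ at the end of the last block:

$$
f(x_t)-f^\star=\frac{\eta}{4B}\operatorname{tr}(\bar H\bar J)+o_P(\eta)
=\frac{\nu\eta}{4}\Phi(\bar x)+o_P(\eta).\qquad∎
$$

### A.4 The Potential of One Matrix

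Part (a) below is a quantitative form of the classical description of the nuclear norm as the least total size of a decomposition into rank-one matrices.

**Lemma A.5.** *Let $\Sigma\succ0$ have least eigenvalue $\lambda$, and let $S$ be invertible with unit rows. Define*

$$
C=S^{-T}\Sigma S^{-1},\quad D=\operatorname{diag}(C)^{1/2},\quad M=S^TDS,\quad \Omega=M^{-1}\Sigma M^{-1}.
$$

*Write $\psi=\psi_\Sigma(S)=\operatorname{tr}D$ and $\psi_\star=\operatorname{tr}\Sigma^{1/2}$.*

*(a) We have $\psi-\psi_\star=\frac12|M^{-1/2}(\Sigma^{1/2}-M)|^2$. This vanishes exactly when $C$ has correlation matrix $SS^T$.*

*(b) We have $\|M^{-1}\|\le\psi/\lambda$ and $\|S^{-1}\|^2\le\psi^2/\lambda$. In particular, the sublevel sets of $\psi$ are compact.*

*(c) If $\operatorname{RN}(w)=[S,0]$, $vv^T$ is a positive multiple of $C$, and $d=\operatorname{RN}(v)$, then $\operatorname{Gap}^2\le2\psi(\psi-\psi_\star)/\lambda$.*

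*(d) Let $E=I-\Omega$ and $G=\operatorname{tr}(ME^2)$. Each row of $SE$ is perpendicular to the corresponding row of $S$, and*

$$
d\psi[SE]=\sum_iD_{ii}|(SE)_{i:}|^2=G\ge2(\psi-\psi_\star).
$$

*Proof.* Because $S$ has unit rows,

$$
\operatorname{tr}M=\psi,\qquad
\operatorname{tr}(M^{-1}\Sigma)=\operatorname{tr}(D^{-1}C)=\psi,\qquad
S\Omega S^T=D^{-1}CD^{-1}.\tag{12}
$$

(a) Expand the square and use (12). It vanishes exactly when $M=\Sigma^{1/2}$, that is, when $\Omega=I$. The last identity in (12) gives the stated criterion.

(b) We have $\psi=\operatorname{tr}(M^{-1}\Sigma)\ge\lambda\|M^{-1}\|$ and $\psi^2\ge\operatorname{tr}C\ge\lambda\|S^{-1}\|^2$.

(c) We may assume $vv^T=C$. Write $S=K^{1/2}O$ with $O$ orthogonal. The matrix $\tilde v=S^Tv$ has Gram matrix $\Sigma$, and $S^{-1}d=M^{-1}\tilde v$. Therefore

$$
K^{-1/2}d-\operatorname{polar}(K^{1/2}v)=O\,(M^{-1}\Sigma^{1/2}-I)\operatorname{polar}(\tilde v).
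$$

Now apply (a) and (b).

(d) By (12), $SES^T$ has zero diagonal and $\operatorname{tr}(ME)=0$. In the direction $SE$, the derivative of $C$ is $-S^{-T}(E\Sigma+\Sigma E)S^{-1}$. Hence

$$
d\psi[SE]=-\operatorname{tr}(M^{-1}\Sigma E)=-\operatorname{tr}(\Omega ME)=\operatorname{tr}(EME)=G.
$$

The weighted sum of squared row norms is $\operatorname{tr}(ES^TDSE)=G$.

Since $M\Omega M=\Sigma$, the nuclear norm of $M\Omega^{1/2}$ is $\psi_\star$. Thus $\psi_\star\ge\operatorname{tr}(M\Omega^{1/2})$, and

$$
2(\psi-\psi_\star)\le\operatorname{tr}\big(M(I-\Omega^{1/2})^2\big)\le\operatorname{tr}\big(M(I-\Omega)^2\big)=G.\qquad∎
$$

### A.5 Proof of Theorem 4.4

The points of $\Gamma_1$ are $([S,0],P_\star S^{-1})$, with $S$ invertible and having unit rows. A perturbation $\delta w$ supported beyond column $m$ changes the product by $P_\star S^{-1}\delta w$ to first order. Since $\nabla\mathcal L$ vanishes at the minimizer,

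$$
H[\delta w,\delta w]=\nabla^2\mathcal L\,[P_\star S^{-1}\delta w,\;P_\star S^{-1}\delta w].
$$

Take the partial trace over these columns. The first $m$ columns contribute only $O(1/B)$ to $C_n$, so $C=S^{-T}\Sigma S^{-1}$ and $\Psi=\psi_\Sigma(S)$.

Let $\mathcal U=\{\Psi\le\Psi_0\}\subset\Gamma_1$. By Lemma A.5(b) it is a compact neighborhood of $x^\circ$, and it is invariant under the flow. Consider the tangent vector $z=([SE,0],-P_\star ES^{-1})$. On $\mathcal U$ we have $|E|^2\le\|M^{-1}\|G\le\Psi_0G/\lambda$, so

$$
|z|_x^2=G+\gamma^{-1}|P_\star ES^{-1}|^2\le G/\rho .
$$

Since $d\Psi[z]=G$, the Cauchy–Schwarz inequality and Lemma A.5(d) give

$$
|\operatorname{grad}\Psi|_x^2\ge\rho G\ge2\rho(\Psi-\psi_\star).
$$

Along the flow, $d\Psi/ds=-\frac12|\operatorname{grad}\Psi|_x^2$. Consequently

$$
0\le\Psi(\varphi_s(\hat x_n))-\psi_\star\le\Psi_0e^{-\rho s}.
$$

By compactness, $\psi_\star$ is the minimum of $\Psi$. The loss bound follows from Theorem 4.3.

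For the gap, the proof of Lemma A.2 gives $d_t=\operatorname{RN}(v_t^w)+O(\eta)$. When $d=\operatorname{RN}(v)$, the gap is a continuous function of the positive definite matrices $K$ and $vv^T$. Theorem 4.3 and Lemma A.5(c) now give the bound. ∎

### A.6 Proof of Theorem 4.5

**The potential.** A point of $\Gamma_1$ has $w^Q=[S,0]$, $w^K=[S',0]$ and $S^T\operatorname{diag}(a)S'=P_\star$. It is determined analytically by $S$, because $S'=\operatorname{RN}(S^{-T}P_\star)$.

Perturbations beyond column $h$ change the nonzero blocks of the product by $(S^{-1}\delta w^Q)^TP_\star$ and $P_\star S'^{-1}\delta w^K$. As in Section A.5, the diagonal blocks of $C$ are therefore $S^{-T}\Sigma_QS^{-1}$ and $S'^{-T}\Sigma_KS'^{-1}$, for fixed $\Sigma_Q,\Sigma_K\succ0$. Hence

$$
\Psi=\psi_{\Sigma_Q}(S)+\psi_{\Sigma_K}(S')\ge\Psi_\star:=\operatorname{tr}\Sigma_Q^{1/2}+\operatorname{tr}\Sigma_K^{1/2}.
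$$

The potential and the metric are analytic, and the sublevel sets of $\Psi$ are compact.

Extend $\Psi$ to all invertible $S$ by invariance under row rescaling. Then $\Psi=\sum_{l=1}^2\sum_i(X^l_{ii}Y^l_{ii})^{1/2}$, where $l$ is an index and

$$
\begin{aligned}
X^1&=SS^T,&Y^1&=S^{-T}\Sigma_QS^{-1},\\
X^2&=SP_\star^{-T}\Sigma_KP_\star^{-1}S^T,&Y^2&=S^{-T}P_\star P_\star^TS^{-1}.
\end{aligned}
$$

Set $\alpha_i^l=(Y^l_{ii}/X^l_{ii})^{1/2}$ and $Z^l_{ij}=\alpha_i^l\alpha_j^lX^l_{ij}-Y^l_{ij}$. Each $Z^l$ is symmetric with zero diagonal. It vanishes exactly when $X^l$ and $Y^l$ have the same correlation matrix. By Lemma A.5(a), $\Psi=\Psi_\star$ exactly when $Z^1=Z^2=0$.

**Every other critical point is a strict saddle.** Under $S\mapsto(I+E)S$, the first variations are $\delta X=EX+XE^T$ and $\delta Y=-E^TY-YE$. Hence

$$
\frac{\partial\Psi}{\partial E_{ij}}=\frac{Z^1_{ij}}{\alpha^1_j}+\frac{Z^2_{ij}}{\alpha^2_j}.
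$$

Suppose that a critical point has $(Z^1_{ij},Z^2_{ij})\ne(0,0)$ for some $i\ne j$. The equations for $E_{ij}$ and $E_{ji}$ then form a singular $2\times2$ system, so $\alpha_i^1/\alpha_j^1=\alpha_i^2/\alpha_j^2$. Rescaling row $i$ multiplies $\alpha_i^1$ and $\alpha_i^2$ by the same factor. We may therefore assume $\alpha_i^l=\alpha_j^l=:\alpha_l$ for both $l$.

Let $O_\theta$ be the rotation by $\theta$ in the $(i,j)$ plane. Replacing $S$ by $O_\theta S$ conjugates all four matrices by $O_\theta$. Apply the scalar identity

$$
\sqrt{XY}=\frac12\Big(\alpha X+\frac Y\alpha\Big)-\frac{(\alpha\sqrt X-\sqrt Y)^2}{2\alpha}
$$

to the diagonal entries $i$ and $j$, with $\alpha=\alpha_l$. The sum of the first terms does not depend on $\theta$, because the rotation preserves traces on its plane. In the second terms,

$$
\alpha_l^2X^l_{ii}(\theta)-Y^l_{ii}(\theta)=\pm Z^l_{ij}\sin2\theta .
$$

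Thus $\Psi(O_\theta S)\le\Psi(S)-c\theta^2$ for small $\theta$. The Hessian of $\Psi$ on $\Gamma_1$ has a negative eigenvalue at this point.

**Convergence.** We use two published results.

- Near a critical point $x_*$ of an analytic function, $|\Psi-\Psi(x_*)|^\vartheta=O(|\operatorname{grad}\Psi|)$ for some $\vartheta\in(0,1)$. Every relatively compact gradient trajectory converges to a critical point [12].
- Let a $C^1$ self-map of a manifold have an everywhere invertible differential. The points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [13].

Apply the second result to $\varphi_1$, whose differential at a critical point is $\exp(-\frac12\operatorname{Hess}\Psi)$. It follows that $\Psi(\varphi_s(x^\circ))\to\Psi_\star$ for almost every $x^\circ$.

By the Łojasiewicz inequality and compactness, some interval $(\Psi_\star,\Psi_\star+c)$ contains no critical value. For such an $x^\circ$, all trajectories from a small compact neighborhood $\mathcal U$ enter $\{\Psi<\Psi_\star+c\}$. Along each of them $\Psi$ therefore decreases to $\Psi_\star$. The convergence is uniform on $\mathcal U$ by Dini's theorem.

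Apply Theorem 4.3, and then Lemma A.5(c) to each of the two matrices, as at the end of Section A.5. ∎

### A.7 Proof of Proposition 5.1

**Upper bounds.** In each model, the predictions or logits are linear forms $\langle P,\Xi_j\rangle$, where $\Xi_j$ is a Gaussian polynomial of degree at most two. Gaussian hypercontractivity gives $\|\langle\Delta,\Xi_j\rangle\|_{L^q}=O(|\Delta|)$.

The derivatives of the softmax loss in its logits are bounded, and the regression loss is quadratic. The map $x\mapsto P$ has locally bounded derivatives of every order, uniformly in $n$. Hölder's inequality now gives Assumptions 4.1(a) and 4.2(a). Scale invariance is built into the models, and Assumption 4.2(b) is the information equality.

**Nondegeneracy.** For regression, $\nabla^2\mathcal L\succeq cI$ is immediate. For the softmax models, let $p_{\min}$ be the least class probability and put $Q=\sum_{j<j'}\langle\Delta,\Xi_j-\Xi_{j'}\rangle^2$. Then

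$$
\nabla^2\mathcal L[\Delta,\Delta]\ge\mathbb E[p_{\min}^2Q],\qquad
\mathbb EQ\ge c|\Delta|^2,\qquad \mathbb EQ^2=O(|\Delta|^4).
$$

At the minimizer, $p_{\min}$ is positive and its law does not depend on $n$. Choose a small $\varepsilon$. By Cauchy–Schwarz, the event $p_{\min}<\varepsilon$ carries at most half of $\mathbb EQ$. Hence $\nabla^2\mathcal L\succeq cI$ there.

The differential of $x\mapsto P$ sends $\mathcal E$ and $\mathcal E^\perp$ to orthogonal subspaces. On $\mathcal E^\perp$ it is bounded below, by the formulas in Sections A.5 and A.6. On $\mathcal E$ the map is a submersion onto the leading block, independent of $n$, and its kernel is $T_x\Gamma$. This proves Assumption 4.1(b).

**The limit $C$.** Beyond column $k$, a sample gradient on $\Gamma$ has the form $\sum_j\delta_jz_j^T$, summed over the input vectors. Each $\delta_j\in\mathbb R^m$ is a smooth matrix function of $x$ applied to a random vector. That vector has all moments, and its law does not depend on $n$.

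Let $\kappa=\lim\operatorname{tr}\Sigma_z/n$. Then $\langle z_j,z_{j'}\rangle/n\to\kappa\,\mathbf 1_{j=j'}$ in $L^2$, and the first $k$ columns are negligible. Assumption 4.2(c) therefore holds with

$$
C=\frac{\kappa}{\nu}\Big(\lim\frac nB\Big)\sum_j\mathbb E[\delta_j\delta_j^T].
$$

For regression at $w=[I,0]$, the sum equals $P_\star^TP_\star$. ∎
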